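\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bbm,geometry}
\usepackage[authoryear]{natbib}
\renewcommand{\baselinestretch}{1.2}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\bs}{\boldsymbol}
\newcommand{\tP}{\widetilde{P}}

\begin{document}

\title{On a Short Proof of False Discovery Rate Control by Weighted BH Methods in Two-Sided Testing of Correlated Normal Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper takes up the following question: Why does the method of Benjamini and Hochberg (BH, 1995) control the false discovery rate (FDR) in two-sided testing of arbitrarily correlated normal means, once the $z$- or $t$-statistics are weighted and the level is adjusted as in Sarkar (2023)? The earlier proofs rest on leave-one-out formulas for the FDR and on non-central distributions, and need further inequalities for the $t$-statistics. We give one elementary argument for both kinds of statistics that uses none of these. After a suitable conditioning, the density of a weighted $p$-value and the number of rejections are both non-increasing functions of that $p$-value, and the bound follows in a few lines. The argument also applies to linear regression with certain non-normal errors.
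\end{abstract}

\section{Introduction}

The method of \cite{BH1995}, or the BH method, is the standard tool for controlling the false discovery rate (FDR). For normal test statistics it is valid against one-sided alternatives when no correlation is negative [\cite{BY2001}, \cite{Sarkar2002}]. Its validity against two-sided alternatives under arbitrary correlations was long conjectured, but has now been disproved [\cite{Dobriban2026}, \cite{Lei2026}]. This adds to the interest of the result of \cite{Sarkar2023}: when the correlations are known, the FDR is controlled by a BH method that weights each $z^2$- or $t^2$-value according to its multiple correlation with the others and uses an adjusted level.

Sarkar's proof for $z$-tests combines a leave-one-out formula for the FDR with the Poisson mixture representation of the non-central chi-squared distribution and a concavity lemma. For $t$-tests it adds a summation by parts, a total positivity lemma, Kimball's inequality, and a second concavity lemma. The methods were developed further, under the name of shifted BH methods, by \cite{SZ2025} and \cite{GS2025,GS2026}. The most recent version of the proof that we know, outlined in \citet[Section 2]{GS2026}, passes through a condition called positive tail dependence under the null. It still needs the leave-one-out formula summed by parts, a concavity property of non-central distributions (their Result 2.5) and, for $t$-tests, a monotonicity property of integrals of non-central tail probabilities (their Result 2.7).

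This paper proves both of Sarkar's theorems, in full generality, from one short lemma and two textbook facts: $\cosh$ increases on $(0,\infty)$, and the sum of two independent chi-squared variables is independent of their ratio. For $z$-tests, where the original proof was already fairly short, this removes the leave-one-out formula and the Poisson series. The main gain is for $t$-tests, which now require one more conditioning variable and no further inequality.

The ingredients have the following sources. Conditioning on the other normal coordinates, and using concavity of the conditional distribution function to pass to the first critical constant, are ideas of \cite{Sarkar2023}. For a uniform variable, our lemma is contained in \citet[Lemma 3.2]{BR2008}. The $\cosh$ form of the folded normal likelihood ratio is classical, and appears in this context in \cite{Lei2026}. Conditioning on a total sum of squares, so that uncorrelated $t^2$-statistics move together, is taken from \citet[Section 3.2]{FL2022}. Our contribution is to combine this device with Sarkar's conditioning, after which it works under arbitrary correlations (see Remark 2).

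Section 2 fixes the notation and proves the lemma. The two theorems are stated and proved in Section 3. Section 4 applies the same proof to smaller weights and to variable selection, and Section 5 contains some closing remarks.

\section{Preliminaries}

Let $P_1,\ldots,P_d\in[0,1]$ be statistics for testing the null hypotheses $H_1,\ldots,H_d$, with ordered values $P_{(1)}\le\cdots\le P_{(d)}$, and let $\alpha_1\in(0,1)$. The BH method with critical constants $\alpha_1,2\alpha_1,\ldots,d\alpha_1$ rejects the hypotheses with the $R$ smallest $P_i$'s, where
\[
R=\max\{r: P_{(r)}\le r\alpha_1\},\qquad \max\emptyset=0 .
\]
By its definition, $R$ is non-increasing in each $P_j$. By its maximality, $H_i$ is rejected exactly when $P_i\le R\alpha_1$. So, with $I_0$ indexing the true null hypotheses and $R\vee1=\max(R,1)$, the FDR is
\begin{equation}\label{fdr}
\mathrm{FDR}=\sum_{i\in I_0}\mathbb{E}\left\{\frac{\mathbbm{1}(P_i\le R\alpha_1)}{R\vee1}\right\}.
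\end{equation}
Each term will be bounded by applying the following lemma to a conditional distribution.

\begin{lemma}\label{key}
Let $U$ have a non-increasing density on $(0,1)$, and let $R=r(U)$ for a non-increasing function $r:(0,1)\to\{0,1,\ldots,d\}$. Then
\[
\mathbb{E}\left\{\frac{\mathbbm{1}(U\le R\alpha_1)}{R\vee1}\right\}\le\Pr(U\le\alpha_1).
\]
\end{lemma}

{\it Proof.} We may assume that $A=\{u\in(0,1):u\le r(u)\alpha_1\}$ is not empty. Let $k=r(u_0)\ge1$, with $u_0\in A$, be the least value of $r$ on $A$. Every $u\in A$ is at most $k\alpha_1$, since either $u\le u_0\le k\alpha_1$, or $u>u_0$ and then $u\le r(u)\alpha_1\le r(u_0)\alpha_1$. Hence the expectation is at most
\[
\frac1k\Pr(U\le k\alpha_1)=\frac1k\sum_{j=1}^k\Pr\{(j-1)\alpha_1<U\le j\alpha_1\}.
\]
As the density is non-increasing, no term of this sum exceeds the first. \hfill$\Box$

\section{Main Results}

Theorems 1 and 2 below are those of \cite{Sarkar2023}. In both, $\bs\Sigma=((\sigma_{ij}))$ is any known positive definite matrix, $\bs\mu\in\mathbb{R}^d$ is arbitrary, and $H_i:\mu_i=0$ is tested against $\mu_i\ne0$, for $i=1,\ldots,d$, at FDR level $\alpha\in(0,1)$. For the observed vector $\bs X$ we write
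\[
Z_i=X_i/\sqrt{\sigma_{ii}},\qquad w_i=1-R_i^2,\qquad Y_i=Z_i/\sqrt{w_i},
\]
where $R_i^2<1$ is the squared multiple correlation of $X_i$ with the other coordinates. The vector $(Y_j)_{j\ne i}$ is denoted by $\bs Y_{-i}$.

\subsection{Weighted $z^2$ values}

Let $\bs X\sim N_d(\bs\mu,\bs\Sigma)$, and let $\bar\Psi_1$ be the survival function of $\chi_1^2$. The weighted $p$-values are $\tP_i=\bar\Psi_1(Y_i^2)$.

\begin{theorem}\label{thmz}
The BH method based on these $\tP_i$'s and the critical constants $\alpha_1,\ldots,d\alpha_1$ satisfies
\[
\mathrm{FDR}\le\sum_{i\in I_0}\bar\Psi_1\big(w_i\bar\Psi_1^{-1}(\alpha_1)\big).
\]
In particular, $\mathrm{FDR}\le\alpha$ when $\alpha_1$ solves $\sum_{i=1}^d\bar\Psi_1(w_i\bar\Psi_1^{-1}(\alpha_1))=\alpha$.
\end{theorem}

{\it Proof of Theorem 1.} Fix $i\in I_0$, put $U=\tP_i$, and condition on $\bs Y_{-i}$. Since $w_i$ is the conditional variance of $Z_i$, we now have $Y_i\sim N(\theta,1)$ for some $\theta$ depending on $\bs Y_{-i}$. With $\varphi$ the standard normal density, the density of $|Y_i|$ at $y>0$ is the one for $\theta=0$ multiplied by
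\begin{equation}\label{L}
L(y)=\frac{\varphi(y-\theta)+\varphi(y+\theta)}{2\varphi(y)}=e^{-\theta^2/2}\cosh(\theta y),
\end{equation}
which is non-decreasing in $y$. For $\theta=0$, $U$ is uniform. So in general $U$ has the density $L\big(\{\bar\Psi_1^{-1}(u)\}^{1/2}\big)$, which is non-increasing in $u$. The other $\tP_j$'s are fixed, so $R$ is a non-increasing function of $U$.

Applying Lemma \ref{key} and averaging over $\bs Y_{-i}$, we bound the $i$th term of (\ref{fdr}) by $\Pr(\tP_i\le\alpha_1)$. This equals $\bar\Psi_1(w_i\bar\Psi_1^{-1}(\alpha_1))$, because $w_iY_i^2=Z_i^2\sim\chi_1^2$ under $H_i$. \hfill$\Box$

\begin{remark}\rm
The value $\theta=0$ serves only as a reference for computing densities. It is not implied by $H_i$, which enters in the last sentence of the proof alone.
\end{remark}

\subsection{Weighted $t^2$ values}

Now let $\bs X\sim N_d(\bs\mu,\tau^2\bs\Sigma)$ and $V\sim\tau^2\chi_m^2$ be independent, where $\tau>0$ is unknown and $m>0$ is a known real number. Let $\bar\Psi_{1,m}$ be the survival function of $F_{1,m}$. The weighted $p$-values are $\tP_i=\bar\Psi_{1,m}(mY_i^2/V)$.

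\begin{theorem}\label{thmt}
The BH method based on these $\tP_i$'s and the critical constants $\alpha_1,\ldots,d\alpha_1$ satisfies
\[
\mathrm{FDR}\le\sum_{i\in I_0}\bar\Psi_{1,m}\big(w_i\bar\Psi_{1,m}^{-1}(\alpha_1)\big).
\]
In particular, $\mathrm{FDR}\le\alpha$ when $\alpha_1$ solves $\sum_{i=1}^d\bar\Psi_{1,m}(w_i\bar\Psi_{1,m}^{-1}(\alpha_1))=\alpha$.
\end{theorem}

Before the proof, recall that independent $\chi_1^2$ and $\chi_m^2$ variables have independent sum and ratio. Indeed, writing them as $sb$ and $s(1-b)$ gives $(s,b)$ a density proportional to the product of $s^{(m-1)/2}e^{-s/2}$ and $b^{-1/2}(1-b)^{m/2-1}$.

\vskip 6pt

{\it Proof of Theorem 2.} By rescaling, take $\tau=1$. Fix $i\in I_0$ and condition on $\bs Y_{-i}$, so that $Y_i\sim N(\theta,1)$ and $V\sim\chi_m^2$ are independent. Put
\[
U=\tP_i,\qquad S=Y_i^2+V.
\]
The map $(|Y_i|,V)\mapsto(U,S)$ is a bijection of $(0,\infty)^2$ onto $(0,1)\times(0,\infty)$, with inverse
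\begin{equation}\label{inv}
V=\frac{mS}{m+\bar\Psi_{1,m}^{-1}(U)},\qquad |Y_i|=\sqrt{S-V}=:y(U,S).
\end{equation}
Thus, for fixed $S$, raising $U$ raises $V$ and lowers $|Y_i|$. Given $S=s$ as well, both conditions of Lemma \ref{key} follow.

\begin{itemize}
\item For $\theta=0$, $U$ is uniform and independent of $S$. For general $\theta$, the joint density of $(U,S)$ is multiplied by $L(y(u,s))$, by (\ref{L}). So the density of $U$ given $S=s$ is proportional to $L(y(u,s))$, which is non-increasing in $u$.
\item For $j\ne i$, $\tP_j=\bar\Psi_{1,m}(mY_j^2/V)$ is a non-decreasing function of $V$, and hence of $U$. So $R$ is a non-increasing function of $U$.
\end{itemize}

Applying Lemma \ref{key} and averaging over $(\bs Y_{-i},S)$, we bound the $i$th term of (\ref{fdr}) by $\Pr(\tP_i\le\alpha_1)$. This equals $\bar\Psi_{1,m}(w_i\bar\Psi_{1,m}^{-1}(\alpha_1))$, because $mZ_i^2/V\sim F_{1,m}$ under $H_i$. \hfill$\Box$

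\begin{remark}\rm
\cite{FL2022} condition on a sum of squares and on the residuals of the other coordinates after regression on $Z_i$. That keeps the null $p$-value uniform, but under correlation the other $p$-values are in general not monotone in it. Conditioning on $(\bs Y_{-i},S)$ makes the opposite trade. It keeps the monotonicity and replaces the uniform density by a non-increasing one, which is all that Lemma \ref{key} requires. The two conditionings coincide when $\bs\Sigma$ is diagonal.
\end{remark}

\section{Further discussion}

The proofs above are complete. They use only the monotonicity of the factor $L$, not its exact form, and we record two consequences of this.

\subsection{Smaller weights and equi-correlated normals}

Both theorems hold for any fixed weights with $0<w_i\le1-R_i^2$. The conditional variance of $Y_i$ is then $\kappa=(1-R_i^2)/w_i\ge1$, and the only change is that (\ref{L}) becomes
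\[
L(y)\propto e^{(1-1/\kappa)y^2/2}\cosh(\theta y/\kappa),
\]
which is again non-decreasing in $y>0$. This recovers the validity of smaller weights established by \cite{GS2025,GS2026}. For example, if all correlations equal $\rho\in[0,1)$, then
\[
1-R_i^2=\frac{(1-\rho)\{1+(d-1)\rho\}}{1+(d-2)\rho}\ge1-\rho .
\]
So one may take $w_i=1-\rho_0$ when it is only known that $0\le\rho\le\rho_0<1$.

\subsection{Variable selection with spherical errors}

Suppose that we observe $\bs D\bs\mu+\bs\epsilon$, where $\bs D$ is a known $n\times d$ matrix of rank $d<n$, and select the $i$th variable when $H_i:\mu_i=0$ is rejected. Let $\bs X$ be the least squares estimate, $V$ the residual sum of squares, $\bs\Sigma=(\bs D'\bs D)^{-1}$ and $m=n-d$. Define the $\tP_i$'s as in Section 3.2, with $w_i=1/\{\sigma_{ii}(\bs\Sigma^{-1})_{ii}\}$. For independent $N(0,\tau^2)$ errors, Theorem \ref{thmt} gives the variable selection method of \cite{Sarkar2023}. Our proof allows more general errors.

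\begin{proposition}
The conclusion of Theorem \ref{thmt} holds if $\bs\epsilon$ has a density $h(\|\bs e\|^2)$, $\bs e\in\mathbb{R}^n$, with $h$ convex on $(0,\infty)$.
\end{proposition}

{\it Proof.} Splitting $\bs\epsilon$ along the column space of $\bs D$ and its orthogonal complement shows that $(\bs X,V)$ has a density proportional to $v^{m/2-1}h\big((\bs x-\bs\mu)'\bs\Sigma^{-1}(\bs x-\bs\mu)+v\big)$. The quadratic form equals $(y_i-\theta)^2+c$, where $\theta$ and $c\ge0$ depend on $\bs x$ only through $\bs y_{-i}$. Condition on $\bs Y_{-i}$ and write $s=y^2+v$. The density of $(|Y_i|,V)$ at $(y,v)$, divided by that of independent $|N(0,1)|$ and $\chi_m^2$ variables, is proportional to
\[
e^{s/2}\left\{h(s+\theta^2+c-2\theta y)+h(s+\theta^2+c+2\theta y)\right\}.
\]
For fixed $s$ this is even and convex in $y\in(-\sqrt s,\sqrt s)$, hence non-decreasing for $y>0$. It can therefore replace $L$ in the proof of Theorem \ref{thmt}. Finally, under $H_i$ the statistic $mZ_i^2/V$ is a function of $\bs\epsilon/\|\bs\epsilon\|$, which is uniform on the sphere for every $h$. So it still has the $F_{1,m}$ distribution. \hfill$\Box$

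\vskip 6pt

The proposition covers errors that are not scale mixtures of normals, such as those with $h(t)\propto\max(1-t,0)$. Convexity of $h$ plays a similar role in the study of a single two-sided $t$-test by \cite{KE1977}.

\section{Concluding remarks}

The answer to the question in the abstract is the same for $z$- and $t$-tests. The weights make the conditional density of each weighted $p$-value non-increasing. A true null hypothesis then contributes to the FDR at most the probability that its weighted $p$-value falls below the first critical constant, and $\alpha_1$ is chosen so that these probabilities add up to at most $\alpha$. When $\bs\mu=\bs0$ the FDR equals $\Pr(R\ge1)$, so the validity of the corresponding weighted Simes tests is included.

The argument needs known lower bounds on the $1-R_i^2$ and a variance estimate common to all coordinates. It does not address the question, raised by \cite{Sarkar2023}, of marginal $t$-statistics with a wholly unknown covariance matrix. See \cite{GS2026} for an approach to unknown covariances through confidence bounds.

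\end{document}
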